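\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ode}{\textsc{ode}}
\newcommand{\post}{\textsc{post}}
\newcommand{\full}{\textsc{fullpost}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\kk}{\Bbbk}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Ga}{\mathbb{G}_a}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\var}{\mathbf{V}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Hom}{\operatorname{Hom}}
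\newcommand{\End}{\operatorname{End}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\eps}{\epsilon}

\title{\textbf{\Large Computing strongest algebraic postconditions\\ of integrable polynomial \ode s}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a system of polynomial ordinary differential equations (\ode s) and an algebraic set $\psi$ of initial states, the strongest algebraic postcondition is the smallest variety containing all trajectories from $\psi$. Boreale's \post\ algorithm finds its equations up to any given degree. No general method is known for telling when all equations have been found. We give such a method for \emph{integrable} systems, in every dimension and for every precondition. Integrable here means that, after fixing first integrals and possibly adding auxiliary variables, the trajectories are cut out by algebraic differential forms obeying the structure equations of a finite dimensional solvable Lie algebra. This covers systems integrable in the sense of Liouville, Lie or Euler--Jacobi by rational data, and planar systems with a Liouvillian first integral. The algorithm is not given the integrable structure. Its answer is correct whenever it halts, and it halts on all integrable systems, including at their degenerate initial states. For these systems we can therefore decide whether a given trajectory is algebraic, compute all rational first integrals, and decide whether any template makes Boreale's semialgebraic safety method succeed.
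\end{abstract}

\noindent\textbf{Keywords}: Ordinary differential equations, postconditions, invariants, integrable systems, algebraic groups.

\section{Introduction}\label{sec:intro}
Polynomial conservation laws are a basic tool in the verification of continuous and hybrid systems. If a polynomial vanishes along all trajectories of a vector field $F$ that start in a precondition $\psi$, then the states where it does not vanish are unreachable. These polynomials form an ideal $I_\psi$, whose zero set is the \emph{strongest algebraic postcondition} of $\psi$.

Boreale \cite{Bor} posed the problem of computing $I_\psi$, and solved a relativized version of it. His algorithm \post\ finds the elements of $I_\psi$ that fit a given template, for example those of degree at most $k$. For $k$ large enough they generate $I_\psi$. How to compute such a $k$ is left open there. Without it, a failed search for a law proves nothing, since the law may appear in the next degree.

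The difficulty is an old one. In the plane, computing $I_\psi$ for a single initial state means deciding whether a trajectory is an algebraic curve, a question that goes back to Poincar\'e. It does not disappear when the system can be integrated by quadratures. Quadratures describe trajectories implicitly, through transcendental functions, and do not reveal which polynomial relations survive. Kepler's problem has one more algebraic conservation law than its integrability requires. Example~\ref{ex:sextic} below is a fixed integrable system whose postconditions have unbounded degree as the initial state varies.

We solve Boreale's problem for integrable systems, in the sense of Definition~\ref{def:int}. The class includes all polynomial Hamiltonian systems with a complete set of rational first integrals in involution, and several other classical families (Proposition~\ref{prop:classes}). No restriction is placed on the dimension or on the precondition, and no bound on a degree or a genus is supplied. The problem for arbitrary polynomial \ode s remains open.

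The solution is a stopping criterion for \post: a finite \emph{certificate} that no further law exists in any degree. It rests on two facts. First, a missing law would force one of the differential forms that integrate the system to vanish on an unknown subvariety. Apart from a case that can be tested separately, this confines the trajectory to a coset in a commutative algebraic group, and finitely many Taylor coefficients can rule that out. Second, integrability passes from the general trajectory to every trajectory, even where the first integrals become dependent or the forms have poles. The second fact is what makes the result hold for all preconditions.

\paragraph{Structure of the paper}
Section~\ref{sec:prel} collects preliminaries. Section~\ref{sec:int} defines integrable systems and states the main theorem. Certificates and the algorithm are presented in Section~\ref{sec:alg}, and Section~\ref{sec:comp} shows that certificates can be checked. Applications are in Section~\ref{sec:app}, and related work is discussed in Section~\ref{sec:concl}. The proofs of three technical results are in Appendices~\ref{app:spec} and~\ref{app:lem}.

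\section{Preliminaries}\label{sec:prel}

\paragraph{Postconditions}
Let $\xx=(x_1,\dots,x_N)$. Let $F=(f_1,\dots,f_N)$ be a polynomial vector field and $\psi\subseteq\RR^N$ an algebraic variety, both given with real algebraic coefficients. We write $D=\sum_i f_i\,\partial/\partial x_i$ for the Lie derivative. An ideal $J$ is \emph{invariant} if $DJ\subseteq J$, and a variety is invariant if its ideal is. By \cite[Lemmas 1, 2]{Bor},
\[
I_\psi=\{p\in\RR[\xx] : D^jp \text{ vanishes on }\psi\text{ for all } j\ge0\}.
\]
This is the largest invariant ideal that vanishes on $\psi$. An \emph{extension} of $F$ is a polynomial vector field $\tilde F=(F(\xx),E(\xx,\yy))$, where $\yy$ is a possibly empty tuple of auxiliary variables. Its Lie derivative is also written $D$.

\paragraph{Single initial states}
Throughout, $\kk$ is the algebraic closure of a finitely generated extension of $\QQ$. The usual operations of computational algebraic geometry are effective over $\kk$. Let $\PP$ be the field of Puiseux series in $t$ over $\kk$, with $D=d/dt$. It is algebraically closed, and its field of constants $\PP^D=\{g:Dg=0\}$ is $\kk$.

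For $v\in\kk^N$, let $\xx(t;v)\in\kk[[t]]^N$ be the formal solution starting at $v$, and put
\[
I_v=\{p\in\kk[\xx]:p(\xx(t;v))=0\},\qquad M_v=\kk(\xx(t;v))\subseteq\PP .
\]
The ideal $I_v$ is prime, and $M_v$ is the function field of its variety. An extension of $(F,v)$ is an extension $\tilde F$ over $\kk$ together with a state $\tilde v$ projecting to $v$.

For a single state, \post\ uses only linear algebra and ascending chains of ideals, so it works unchanged over $\kk$. It decides membership in $I_v$. On the complete template $\pi_k$ of degree $k$ it returns an invariant ideal contained in $I_v$, and equal to $I_v$ for all large $k$ \cite[Theorem 1, Corollary 1]{Bor}.

\paragraph{Differential forms}
Let $K$ be a field of characteristic $0$ with a derivation $D$, and let $C\subseteq K^D$ be a subfield. We write $\Omega_{K/C}$ for the $K$-space of differential 1-forms in which elements of $C$ have differential zero. A form $\omega$ is \emph{null} if $\omega(D)=0$. It is \emph{conserved} if, moreover, the contraction of $d\omega$ with $D$ is zero. The following observation is basic in Ax's work \cite{Ax}.

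\begin{lemma}\label{lem:wr}
Suppose $K^D=C$. Conserved forms that are linearly independent over $C$ are linearly independent over $K$.
\end{lemma}
\begin{proof}
Otherwise there is a relation $\omega_0=\sum_{i\geq1} g_i\omega_i$ in which the forms on the right are independent over $K$. Applying $d$ and contracting with $D$ gives $\sum_i (Dg_i)\,\omega_i=0$. Hence all $g_i$ lie in $C$, a contradiction.
\end{proof}

Let $W$ be a $C$-space of forms with a basis that is independent over $K$, and suppose $dW\subseteq\bigwedge^2_CW$. Then the dual space $W^*$ is a Lie algebra over $C$, with bracket
\begin{equation}\label{eq:bracket}
\omega([\xi,\xi'])=-d\omega(\xi,\xi').
\end{equation}
The Jacobi identity expresses $d^2=0$. This algebra is abelian exactly when all forms in $W$ are closed.

\paragraph{Commutative algebraic groups}
Let $G$ be a connected commutative algebraic group over $\kk$. Its translation invariant 1-forms are closed, and form the dual space of $\Lie G$. A subset of $\Lie G$ \emph{generates} $G$ if it lies in the Lie algebra of no proper algebraic subgroup. We use two standard facts.
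\begin{itemize}
\item[(G1)] Given finitely many closed regular 1-forms on a smooth irreducible affine variety $Y$, there are a group $G$ as above and a morphism $a:Y\to G$ such that each of them is the pullback of an invariant form \cite{FW}. (Lift the semiabelian Albanese map of $Y$ to the universal vector extension, which accounts for all de Rham classes, and add factors $\Ga$ for the exact parts.)
\item[(G2)] Let $Z$ be irreducible and $a:Z\to G$ a morphism. For large $s$, the image of the map $Z^{2s}\to G$ given by $\sum_{i=1}^s (a(z_i)-a(z_i'))$ is a connected algebraic subgroup. It is the smallest one with a coset containing $a(Z)$.
\end{itemize}

\section{Integrable systems and frames}\label{sec:int}
Trajectories are the curves on which the forms
\[
\nu_{ij}=f_i\,dx_j-f_j\,dx_i\qquad(1\le i<j\le N)
\]
vanish. Integration by quadratures replaces these forms by others that can be integrated one after another.

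\begin{definition}[frame]\label{def:frame}
Let $(K,D)$ be a differential field with elements $x_1,\dots,x_N$ such that $Dx_i=f_i(\xx)$. Let $C\subseteq K^D$ be a subfield containing the coefficients of $F$. A \emph{frame} for $F$ in $K/C$ is the $C$-span $W$ of finitely many $K$-linearly independent forms in $\Omega_{K/C}$, such that:
\begin{itemize}
\item[(F1)] the forms in $W$ are null;
\item[(F2)] $dW\subseteq\bigwedge^2_CW$, and the Lie algebra $W^*$ is solvable;
\item[(F3)] every $\nu_{ij}$ is a $K$-linear combination of forms in $W$.
\end{itemize}
\end{definition}

By (F1) and (F2), the forms of a frame are conserved.

\begin{definition}[integrability]\label{def:int}
Let $\XX\subseteq\CC^N$ be an irreducible invariant variety defined over $\Qb$. We say $F$ is \emph{integrable on $\XX$} if there are an extension of $F$ over $\Qb$, with auxiliary variables $\yy$, a finite field extension $K$ of $\Qb(\XX)(\yy)$, and a field $\Qb\subseteq C\subseteq K^D$, such that $F$ has a frame in $K/C$. If $\XX=\CC^N$ we just say \emph{integrable}.
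\end{definition}

\begin{proposition}\label{prop:classes}
A vector field $F\neq0$ is integrable in each of the following cases. In (a)--(c), all data are rational functions over $\Qb$.
\begin{itemize}
\item[(a)] (Lie) There are $N-r$ independent first integrals, generating a field $C$, and generically independent vector fields $X_1=D,X_2,\dots,X_r$ that annihilate $C$. Each $[X_1,X_i]$ is a multiple of $X_1$ and, modulo multiples of $X_1$, the fields $X_2,\dots,X_r$ span a solvable Lie algebra over $C$.
\item[(b)] (Liouville) $F$ is Hamiltonian and has $N/2$ independent first integrals in involution, the Hamiltonian among them.
\item[(c)] (Euler--Jacobi) There are $N-2$ independent first integrals, and a function $\mu\neq0$ with $\operatorname{div}(\mu F)=0$.
\item[(d)] $N=2$ and $F$ has a Liouvillian first integral.
\end{itemize}
\end{proposition}
\begin{proof}
In (a), take the basis of $\Omega_{\Qb(\xx)/C}$ dual to $X_1,\dots,X_r$ and drop its first element. Case (b) is an instance of (a), with the commuting Hamiltonian fields of the first integrals. In (c), $\mu$ induces an invariant area form on the level surfaces of the first integrals. Its contraction with $D$ is closed and spans a frame.

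In (d), Singer's theorem \cite{Singer} gives a closed rational form $\eta$ with $d\nu_{12}=\eta\wedge\nu_{12}$. By the Nullstellensatz it can be chosen over $\Qb$. Contracting with $D$ gives $\eta(D)=\operatorname{div}F$. Add the equation $\dot y=-y\operatorname{div}F$, and let $\omega_1=\eta+dy/y$ and $\omega_2=y\,\nu_{12}$. Both forms are null, $d\omega_1=0$ and $d\omega_2=\omega_1\wedge\omega_2$.
\end{proof}

\begin{example}\label{ex:lv}
Our running example is the Lotka--Volterra system $F=(x(1-y),\,y(x-1))$. The form $\omega=d(x+y)-d(xy)/(xy)$ is closed, and $\nu_{12}=-xy\,\omega$. Hence $\omega$ spans a frame, with $C=\Qb$.
\end{example}

We can now state the main result.

\begin{theorem}[strongest postconditions]\label{th:main}
There is an algorithm with input $F$ and $\psi$ such that:
\begin{itemize}
\item[(a)] whenever it halts, it returns a finite set of generators of $I_\psi$;
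\item[(b)] it halts if $F$ is integrable on some $\XX\supseteq\psi$. In particular, if $F$ is integrable, it halts for every $\psi$.
\end{itemize}
\end{theorem}

Definition~\ref{def:int} concerns only the general point of $\XX$. A precondition may lie entirely in the locus where the frame has poles or loses rank, or where the first integrals are undefined. The next result, proved in Appendix~\ref{app:spec}, shows that a new frame can then be found.

\begin{definition}[framed state]\label{def:framed}
A state $v\in\kk^N$ is \emph{framed} if there are an extension $(\tilde F,\tilde v)$ of $(F,v)$ and a finite field extension $M\subseteq\PP$ of $M_{\tilde v}$ such that $F$ has a frame in $M/\kk$.
\end{definition}

\begin{proposition}[specialization]\label{prop:spec}
If $F$ is integrable on $\XX$, then every $v\in\XX(\kk)$ is framed.
\end{proposition}

\section{The \full\ algorithm}\label{sec:alg}
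We first treat a single state $v\in\kk^N$ with $F(v)\neq0$. General preconditions are reduced to this case at the end of the section.

\paragraph{Weights}
Let $W$ be a frame with $C=\kk$, and let $\fg=W^*$. By Lie's theorem there is a flag of ideals $0=\fg_0\subset\dots\subset\fg_n=\fg$ with $\dim\fg_j=j$. The algebra $\fg$ acts on each line $\fg_{j+1}/\fg_j$ by a linear form $\alpha_j\in W$. We call the forms $-\alpha_j$ the \emph{weights} of $W$. They can be computed by linear algebra. They vanish on $[\fg,\fg]$, so they are closed.

We need two lemmas, both proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:lie}
For every proper subalgebra $\fh\subset W^*$ there are a weight $\lambda$ and a form $\omega\in W\setminus\kk\lambda$ such that $\omega$ annihilates $\fh$ and $d\omega=\lambda\wedge\omega$.
\end{lemma}

Call a form $\lambda$ \emph{torsion} if $m\lambda=dg/g$ for some integer $m\geq1$ and some rational function $g\neq0$. For a regular form $\omega$ and an irreducible subvariety $Z$, we write $\omega|_Z$ for the pullback of $\omega$ to $\Omega_{\kk(Z)/\kk}$.

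\begin{lemma}\label{lem:aff}
Let $\lambda,\omega$ be regular forms on a smooth irreducible variety $Y$, with $d\lambda=0$ and $d\omega=\lambda\wedge\omega$. Suppose there is an irreducible subvariety $Z$ such that $\omega|_Z=0$ and $\lambda|_Z$ is not torsion. Then $\omega=dc-c\lambda$ for some $c\in\kk(Y)$.
\end{lemma}

Note that the conclusion of Lemma~\ref{lem:aff} does not mention $Z$. This will let us exclude subvarieties of all degrees at once.

\paragraph{Certificates}
Let $(\tilde F,\tilde v)$ be an extension of $(F,v)$, with variables $\tilde\xx$. Let $\tilde J\subseteq\kk[\tilde\xx]$ be a prime invariant ideal that vanishes at $\tilde v$, and $\var(\tilde J)$ its zero set over $\kk$. Put $J=\tilde J\cap\kk[\xx]$ and $\rho=\dim\var(J)$. Then $J$ is prime and $J\subseteq I_v$.

\begin{definition}[certificate]\label{def:cert}
A \emph{certificate} for $\tilde J$ consists of the data in (C1)--(C3), subject to (C4).
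\begin{itemize}
\item[(C1)] A polynomial $h\notin I_{\tilde v}$ and a polynomial $P(\tilde\xx,z)$, monic in $z$, such that
\[
Y=\{(\tilde\xx,z):\tilde\xx\in\var(\tilde J),\ h\neq0,\ P=0\}
\]
is smooth and irreducible and $\partial P/\partial z$ has no zero on $Y$. Also, a root $z(t)\in\PP$ of $P(\tilde\xx(t;\tilde v),z)$, identified by an initial segment. The derivation $D$ extends uniquely to $\kk[Y]$, and $\gamma=(\tilde\xx(t;\tilde v),z(t))$ is a solution in $Y(\PP)$.
\item[(C2)] A frame $W$ for $F$ in $\kk(Y)/\kk$ with a basis of regular forms $\omega_l$, and regular functions $g_{ij,l}$ such that $\nu_{ij}=\sum_lg_{ij,l}\,\omega_l$. The matrix $(g_{ij,l})$ has rank at least $\rho-1$ at every point of $Y$.
\item[(C3)] A morphism $a:Y\to G$ to a connected commutative algebraic group, such that every closed form in $W$ is the pullback of an invariant form. Also, finitely many coefficients of the series $\ell(t)\in\Lie G\otimes\PP$ that together generate $G$. Here $\ell(t)$ is defined by
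\[
\eta(\ell(t))=\big((a^*\eta)(D)\big)(\gamma)\qquad\text{for all invariant forms }\eta .
\]
\item[(C4)] For each weight $\lambda\neq0$ of $W$, every $c\in\kk(Y)$ with $dc-c\lambda\in W$ belongs to $\kk$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:lv2}
Consider Example~\ref{ex:lv} with $v=(2,1)$, no auxiliary variables, and $\tilde J=0$. Take $h=xy$, $P=z$ and $W=\kk\omega$. Let $G=\Ga\times\Gm$ and $a=(x+y,xy)$. Then $\ell(t)=(x(t)-y(t))\cdot(1,1)$, so $\ell(0)=(1,1)$. The Lie algebra of a proper algebraic subgroup of $G$ lies in a coordinate axis, so this coefficient generates $G$. There are no nonzero weights, and we have a certificate. By Theorem~\ref{th:cert} below, this trajectory satisfies no nonzero polynomial law of any degree.
\end{example}

\paragraph{The algorithm}
Algorithm~\ref{alg:full} runs \post\ with increasing degree, and looks for a certificate for the ideals it returns. Extensions and candidate certificates are finite objects over $\kk$, and we fix enumerations of both. The test in line 5 is effective, as shown in Section~\ref{sec:comp}.

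\begin{algorithm}[ht]
\caption{\full}\label{alg:full}
\begin{algorithmic}[1]
\Statex \textbf{Input}: a vector field $F$ and a state $v\in\kk^N$. \quad \textbf{Output}: generators of $I_v$.
\If{$F(v)=0$} \textbf{return} $\langle x_1-v_1,\dots,x_N-v_N\rangle$\EndIf
\For{$k=1,2,\dots$}
\For{each of the first $k$ extensions $(\tilde F,\tilde v)$ of $(F,v)$}
\State $\tilde J:=$ the ideal returned by $\post_{\tilde F}(\{\tilde v\},\pi_k)$
\If{$\tilde J$ is prime and one of the first $k$ candidates is a certificate for $\tilde J$}
\State \textbf{return} $\tilde J\cap\kk[\xx]$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Results}
The next theorem says that \full\ is correct, and that it halts on every framed state.

\begin{theorem}[soundness and completeness of certificates]\label{th:cert}
Let $F(v)\neq0$.
\begin{itemize}
\item[(a)] If $\tilde J$ has a certificate, then $\tilde J\cap\kk[\xx]=I_v$.
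\item[(b)] If $v$ is framed, then $I_{\tilde v}$ has a certificate for some extension $(\tilde F,\tilde v)$.
\end{itemize}
\end{theorem}
\begin{proof}
For part (a), let $Z\subseteq Y$ be the Zariski closure of $\gamma$ over $\kk$. It is irreducible, and $\kk(Z)$ is a differential subfield of $\PP$. Hence $\kk(Z)^D=\kk$. We proceed in three steps.

\emph{Step 1: no nonzero closed form in $W$ vanishes on $Z$.} Let $A\subseteq G$ be the subgroup that (G2) attaches to $a|_Z$. Since $a(Z)$ lies in a coset of $A$, all coefficients of $\ell(t)$ lie in $\Lie A$. By (C3), $A=G$. Now let $\omega=a^*\eta$ be a closed form in $W$ with $\omega|_Z=0$. The pullback of $\eta$ along the map $Z^{2s}\to G$ of (G2) is a signed sum of copies of $\omega|_Z$, so it is zero. That map is dominant and the characteristic is $0$. Therefore $\eta=0$, and $\omega=0$.

\emph{Step 2: no nonzero form in $W$ vanishes on $Z$.} Let $W_Z=\{\omega\in W:\omega|_Z=0\}$, and suppose $W_Z\neq0$. The restrictions to $Z$ of forms in $W$ are conserved. By Lemma~\ref{lem:wr}, a basis of $W/W_Z$ restricts to forms that are independent over $\kk(Z)$. Thus an element of $\bigwedge^2_\kk W$ vanishes on $Z$ only if it lies in $W_Z\wedge W$. In particular $dW_Z\subseteq W_Z\wedge W$. By \eqref{eq:bracket}, the annihilator of $W_Z$ is then a proper subalgebra of $W^*$.

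Lemma~\ref{lem:lie} gives a weight $\lambda$ and a form $\omega\in W_Z\setminus\kk\lambda$ with $d\omega=\lambda\wedge\omega$. By Step 1, $\omega$ is not closed, so $\lambda\neq0$. By Step 1 again, $\lambda|_Z\neq0$. Moreover $\lambda|_Z$ is not torsion. Indeed, if $m\lambda|_Z=dg/g$, then $Dg=0$ because $\lambda$ is null, so $g\in\kk$ and $\lambda|_Z=0$. Lemma~\ref{lem:aff} now gives $\omega=dc-c\lambda$ with $c\in\kk(Y)$. By (C4), $c\in\kk$. Hence $\omega\in\kk\lambda$, a contradiction.

\emph{Step 3: counting dimensions.} By Step 2 and Lemma~\ref{lem:wr}, the forms $\omega_l|_Z$ are independent over $\kk(Z)$. By (C2), the forms $\nu_{ij}|_Z$ therefore span a space of dimension at least $\rho-1$. These forms come from null forms in $\Omega_{M_v/\kk}$. Since $F(v)\neq0$, the null forms are a hyperplane there. So $M_v$ has transcendence degree at least $\rho$ over $\kk$. As $J\subseteq I_v$ are prime ideals and $\dim\var(J)=\rho$, we conclude that $J=I_v$.

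For part (b), take $(\tilde F,\tilde v)$, the field $M$ and the frame $W$ from Definition~\ref{def:framed}. Let $\tilde J=I_{\tilde v}$, so that $J=I_v$. Choose a primitive element $z(t)$ of $M$ over $M_{\tilde v}$, scaled so that its minimal polynomial has coefficients in $\kk[\tilde\xx(t;\tilde v)]$. For a suitable $h$ this gives (C1), with $\kk(Y)=M$. The forms $\nu_{ij}$ span the null forms of $M_v$, a space of dimension $\rho-1$. So the matrix expressing them in a basis of $W$ has rank $\rho-1$ over $M$, and (C2) holds after shrinking $Y$.

Choose $a:Y\to G$ by (G1). By (G2), after a translation and passing to a subgroup, we may assume that $a(Y)$ lies in no coset of a proper subgroup. Suppose all coefficients of $\ell(t)$ lie in $\Lie A$, for an algebraic subgroup $A$. Evaluation at $\gamma$ is injective on $\kk[Y]$, so the differential of the induced map $Y\to G/A$ annihilates $D$. Since $M^D=\kk$, this map is constant, and $A=G$. Thus the coefficients of $\ell(t)$ generate $G$. Finitely many of them have the same linear span, which gives (C3).

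Finally, if $dc-c\lambda\in W$, then contraction with $D$ gives $Dc=0$. Hence $c\in M^D=\kk$, which is (C4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Compute the real radical of the ideal defining $\psi$ \cite{Neuhaus}, and decompose it over $\Qb$. This gives the irreducible components $\Psi$ of the complex Zariski closure of $\psi$. For each $\Psi$, let $\kk$ be the algebraic closure of $\Qb(\Psi)$, and let $v_\Psi\in\kk^N$ be the tuple of coordinate functions. Run \full\ on $v_\Psi$.

A polynomial over $\Qb$ vanishes on $\Psi$ exactly when it vanishes at $v_\Psi$. Therefore
\[
I=\bigcap_\Psi\big(I_{v_\Psi}\cap\Qb[\xx]\big)
\]
consists of those $p\in\Qb[\xx]$ for which every $D^jp$ vanishes on $\psi$. It is computed by elimination. The conditions on $p$ are linear over $\Qb$, so $I$ generates $I_\psi\otimes\CC$. The real and imaginary parts of its generators then generate $I_\psi$. With Theorem~\ref{th:cert}(a), this proves (a).

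If $F$ is integrable on $\XX\supseteq\psi$, each $v_\Psi$ lies in $\XX(\kk)$, and so is framed by Proposition~\ref{prop:spec}. Either line 1 applies, or Theorem~\ref{th:cert}(b) gives an extension for which $I_{\tilde v}$ has a certificate. For that extension, \post\ returns $I_{\tilde v}$ for all large $k$. Hence \full\ halts, which proves (b).
\end{proof}

\section{Computational aspects of \full}\label{sec:comp}
We show that the conditions of Definition~\ref{def:cert} are decidable. Varieties, groups and morphisms are given by finitely many affine charts and polynomial maps. Smoothness, irreducibility, the group axioms, the rank condition and the identities between forms are checked by elimination and linear algebra. The condition $h\notin I_{\tilde v}$ is checked by \post. The Newton--Puiseux algorithm gives any number of coefficients of $z(t)$, and hence of $\ell(t)$. Two tests remain.

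\subsection{Generating a commutative group}
\begin{lemma}\label{lem:hull}
It is decidable whether a finite set $S\subseteq\Lie G$ generates $G$.
\end{lemma}
\begin{proof}
By Chevalley's theorem there is an exact sequence $0\to\Ga^p\times\Gm^q\to G\to B\to0$, with $B$ an abelian variety. We find one by enumeration.

Let $A$ be a proper connected subgroup of $G$. If its image in $B$ is proper, then by Poincar\'e reducibility a nonzero endomorphism of $B$ kills that image. Otherwise $G/A$ is a nontrivial quotient of $\Ga^p\times\Gm^q$, and maps onto $\Ga$ or $\Gm$. So $S$ fails to generate $G$ exactly when it is killed by the differential of a nonzero element of $\Hom(G,\Ga)$, of $\Hom(G,\Gm)$, or of $\End(B)$ composed with $G\to B$. This is a question of linear algebra, over $\kk$ in the first case and over $\QQ$ in the others, once we have bases of these groups. Homomorphisms can be enumerated, so it is enough to compute the three ranks.

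By \cite[Ch.~VII]{Serre}, the first two groups are the kernels of the maps
\[
\kk^p\to H^1(B,\mathcal O_B)\qquad\text{and}\qquad\mathbb Z^q\to\operatorname{Pic}^0(B)(\kk)
\]
that classify the extension. The first kernel is found by linear algebra.

For the second, we need the rank $r$ of the group generated by $q$ given points of $\operatorname{Pic}^0(B)$. Enumerating relations gives upper bounds that eventually reach $r$. For lower bounds, spread the data over a variety and specialize to closed points of good reduction, which cannot increase the rank. Over a number field, independence of points is certified by approximating the Gram determinant of their N\'eron--Tate heights. By N\'eron's theorem some specialization is injective on our group \cite[Ch.~9]{Lang}. So the lower bounds also reach $r$.

Over a number field, the rank of the geometric endomorphism ring of an abelian variety is computable; see \cite[Lemma 5.3]{HLZ}, which builds on work of Lombardo. Specialization is injective on $\End(B)$, and some specialization to a number field preserves the rank \cite{Noot}. Thus specializations give upper bounds and enumeration gives lower bounds, and the two eventually agree.
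\end{proof}

\subsection{The condition on weights}
Fix a weight $\lambda\neq0$. Every form $\omega=dc-c\lambda$ satisfies $d\omega=\lambda\wedge\omega$. Compute a basis $\theta_1,\dots,\theta_m$ of the forms in $W$ that satisfy this equation. Condition (C4) concerns the solutions of
\[
dc=c\lambda+\sum_i\mu_i\theta_i,\qquad d\mu_i=0 .
\]
Choose a transcendence basis $\mathbf u$ of $\kk(Y)$, and write $c$ in a basis of $\kk(Y)$ over $\kk(\mathbf u)$. The equations become a completely integrable linear system of partial differential equations with coefficients in $\kk(\mathbf u)$. A basis of the rational solutions of such a system is computable \cite{BCEW}. It remains to check that $c\in\kk$ for each element of that basis.

\section{Applications}\label{sec:app}

\paragraph{The degree needed by \post}
If $k$ bounds the degrees of a set of generators of $I_\psi$, then \post\ on $\pi_k$ returns $I_\psi$ \cite[proof of Corollary 1]{Bor}. Generators also give the dimension of the postcondition. So Theorem~\ref{th:main} has the following consequence.

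\begin{corollary}
Let $F$ be integrable on $\XX\supseteq\psi$. One can compute a degree $k$ for which \post\ returns $I_\psi$. If $\psi$ is a single state, one can decide whether its trajectory lies on an algebraic curve.
\end{corollary}

\begin{example}\label{ex:sextic}
Consider two oscillators $\dot q_i=p_i$, $\dot p_i=-3q_i^5$, for $i=1,2$. The system is Liouville integrable, with first integrals $p_i^2+q_i^6$. Start from $(q_1,p_1,q_2,p_2)=(1,0,s,0)$, with $s$ a positive integer. Then $q_2(t)=s\,q_1(s^2t)$. The function $u=q_1^{-2}$ satisfies $\dot u^2=4u^3-4$, and is an even elliptic function of order $2$. Hence $u(s^2t)$ is a rational function of $u(t)$ of degree $s^4$. It follows that the strongest postcondition is a curve of degree at least $s^4$, although the two first integrals only cut out a surface. So no bound in terms of $F$ alone can hold for the degree of postconditions.
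\end{example}

\paragraph{Hidden conservation laws}
An integrable system with more first integrals than Liouville's theorem requires is called \emph{superintegrable}. For rational first integrals this property is decidable, with no bound on the degree of the additional integrals.

\begin{corollary}\label{cor:first}
If $F$ is integrable on $\XX$, one can compute generators of the field of rational first integrals of $F$ on $\XX$. In particular, one can decide whether the general trajectory in $\XX$ is algebraic.
\end{corollary}
\begin{proof}
We adapt a standard argument on invariant fields of group actions; see \cite[Theorem 1.3]{Kemper}. Let $K=\Qb(\XX)$, and let $v\in K^N$ be the tuple of coordinate functions. \full\ halts on $v$ by Proposition~\ref{prop:spec} and Theorem~\ref{th:cert}. The conditions $(D^jp)(v)=0$ that define $I_v$ are linear over $K$. So the reduced Gr\"obner basis of $I_v$ lies in $K[\xx]$. Let $L$ be the field generated over $\Qb$ by its coefficients. We claim $L=K^D$.

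Let $D'$ act on $K[\xx]$ by differentiating coefficients. For $p\in I_v\cap K[\xx]$, differentiating $(D^jp)(v)=0$ gives $(D^jD'p)(v)+(D^{j+1}p)(v)=0$, so $D'p\in I_v$. If $p$ is in the reduced basis, then $D'p$ is its own normal form, and so is zero. Hence $L\subseteq K^D$.

Conversely, let $g=p(v)/q(v)\in K^D$, with $p,q\in\Qb[\xx]$. Then $p-gq\in I_v$ and $q\notin I_v$. So $g$ is the ratio of the normal forms of $p$ and $q$, which have coefficients in $L$. Hence $g\in L$.
\end{proof}

\paragraph{Semialgebraic systems}
The safety method of \cite[Theorem 3]{Bor} adds constant copies $\xx_0$ of the variables, and takes $\psi$ to be the diagonal $\xx=\xx_0$. It then seeks an invariant ideal $J$ vanishing on $\psi$ whose real zero set misses $X_0\times X_U$. Here $X_0$ and $X_U$ are the semialgebraic initial and unsafe regions, which we take to have real algebraic coefficients.

\begin{corollary}
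For integrable $F$, it is decidable whether such an ideal $J$ exists.
\end{corollary}
\begin{proof}
The enlarged system is integrable: adjoin $\xx_0$ to both $K$ and $C$. Every candidate $J$ lies in $I_\psi$, which is itself invariant and vanishes on $\psi$. Compute $I_\psi$, and test whether its real zero set meets $X_0\times X_U$ by quantifier elimination.
\end{proof}

\section{Conclusion, further and related work}\label{sec:concl}
We have given a stopping criterion for \post\ that is sound for all polynomial \ode s and complete for integrable ones. Three limits should be stated. We do not decide whether a system is integrable, and on other systems the algorithm may run forever. Frames are finite dimensional, so we do not claim to cover arbitrary nested quadratures. Finally, certificates are found by enumeration, and we give no complexity bound.

The starting point of this work is \cite{Bor}, which computes $I_\psi$ relative to a template. Without templates, strongest algebraic invariants are known to be computable for linear dynamics, even in unguarded hybrid automata \cite{MOPW}. For linear equations with rational function coefficients, the algebraic relations among solutions are computed by Hrushovski's algorithm \cite{Hru}. Those methods use a linear group acting on the solutions. In our setting the flow need not preserve any linear structure, and the solutions are known only implicitly.

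Huang, Liu and Zhang \cite{HLZ} recently showed that one can decide whether a planar system has a rational first integral. Their theorem assumes no integrability, so it does not follow from ours. It is confined to surfaces and, as they point out, gives no bound on isolated invariant curves. For integrable systems, our results hold in every dimension and for every individual trajectory. The last step of \cite{HLZ} tests whether one closed form is logarithmic or comes from an elliptic curve, using torsion bounds as in Risch \cite{Risch} and endomorphisms of abelian varieties. Lemma~\ref{lem:hull} is of the same nature.

The principle that an unexpected algebraic relation yields a constant linear relation among differential forms is due to Ax \cite{Ax}. When all forms of the frame are closed, Theorem~\ref{th:cert}(a) is essentially an application of his theorem on analytic subgroups. The principle was extended to forms with values in a Lie algebra by Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}. Such theorems say that a relation forces a special subvariety to exist. Our contribution is a finite test that excludes all of these subvarieties for a given trajectory. For nonabelian frames it depends on the structure theorem of Cousin and Pereira \cite{CP}. Proposition~\ref{prop:spec} is in the spirit of the theorem of Morales-Ruiz, Ramis and Sim\'o on higher variational equations \cite{MRS}, and of the specialization theorem of Casale and Davy \cite{CD}.

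A natural next step is to drop solvability from (F2). This would bring in the equations of modular functions, whose algebraic relations come from isogenies and would need a further test.

\appendix
\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}
The idea is to approach $v$ along a generic arc, and to expand the frame in powers of the parameter of the arc. Take the extension $\hat F$, the fields $K$ and $C$, and a basis $\omega_1,\dots,\omega_n$ of the frame from Definition~\ref{def:int}. Let $\fg$ be the Lie algebra of the frame. Let $\hat\XX$ be the product of $\XX$ with the space of the variables $\yy$, and let $\hat v=(v,0)$.

\paragraph{A generic arc}
Choose a point above $\hat v$ in a resolution of singularities of $\hat\XX$. Substitute for its local parameters some series in $\eps\kk[[\eps]]$ that are algebraically independent over $\kk$. This gives a point $v_\eps\in\hat\XX(\kk[[\eps]])$, with constant term $\hat v$, at which no nonzero regular function on $\hat\XX$ vanishes. Write the formal solution of $\hat F$ from $v_\eps$ as
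\[
\sum_{j\ge0}\xx_j(t)\,\eps^j ,
\]
where each $\xx_j(t)$ is a tuple in $\kk[[t]]$. For each $r$, expanding $\hat F$ modulo $\eps^{r+1}$ shows that $(\xx_0,\dots,\xx_r)$ is the solution of an extension of $(F,v)$. Let $U$ be the algebraic closure of $\kk(\xx_0,\xx_1,\dots)$ in $\PP$. It is a differential field with $U^D=\kk$.

Evaluation on this solution is a differential embedding of $\Qb(\hat\XX)$ into $U((\eps))$, where $D$ acts on coefficients. By Puiseux's theorem it extends to an embedding of $K$ into some $U((\eps^{1/e}))$. The extended map commutes with $D$, because derivations extend uniquely to algebraic extensions. We rename $\eps^{1/e}$ as $\eps$. Then $C$ is mapped into $\kk((\eps))$, and each $x_i$ is mapped to a power series in $\eps$ with constant term $x_i(t;v)$.

\paragraph{Expanding the frame}
Applying $d$ to coefficients is a derivation $U((\eps))\to\Omega_{U/\kk}((\eps))$ that kills $C$. It induces a map from forms of $K/C$ to Laurent series of forms of $U/\kk$. This map commutes with $d$, with exterior products, and with contraction with $D$. For some $m\geq0$ we can write
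\[
\omega_l\longmapsto\sum_{j\ge-m}\omega_{l,j}\,\eps^j\qquad(l=1,\dots,n).
\]
Let $V$ be the $\kk$-span of all the $\omega_{l,j}$; it may have infinite dimension. We compare coefficients in (F1)--(F3). Each comparison involves a finite sum, since exponents are bounded below. We obtain:
\begin{itemize}
\item the forms in $V$ are null;
\item the differential of a form in $V$ is a sum of products of two forms in $V$;
\item the forms $\nu_{ij}$ of the trajectory $\xx(t;v)$ are $U$-linear combinations of forms in $V$.
\end{itemize}
So the forms in $V$ are conserved. By Lemma~\ref{lem:wr}, a $\kk$-basis of $V$ is independent over $U$. Hence \eqref{eq:bracket} makes the full linear dual $V^*$ a Lie algebra over $\kk$.

\paragraph{Passing to finite dimension}
Identify $\fg\otimes_C\kk((\eps))$ with $\kk((\eps))^n$ by means of the $\omega_l$, and define
\[
\Phi:V^*\to\fg\otimes_C\kk((\eps)),\qquad \Phi(\xi)=\Big(\sum_j\omega_{l,j}(\xi)\,\eps^j\Big)_{l=1,\dots,n}.
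\]
This map is injective, and by (F2) it preserves brackets. Hence $V^*$ is solvable.

Let $\Lambda$ be the $\kk[[\eps]]$-span of the image of $\Phi$. It is closed under brackets. It lies in $\eps^{-m}\kk[[\eps]]^n$, so it is a finitely generated $\kk[[\eps]]$-module. Therefore $\mathfrak i_s=\Phi^{-1}(\eps^s\Lambda)$ is an ideal of finite codimension in $V^*$, for every $s\geq0$. Its annihilator $W_s\subseteq V$ has finite dimension, and contains every $\omega_{l,j}$ with $j<s-m$.

Let $\omega\in W_s$. Since $\mathfrak i_s$ is an ideal, $d\omega(\xi,\xi')=0$ for all $\xi\in V^*$ and $\xi'\in\mathfrak i_s$. So every contraction of $d\omega$ with an element of $V^*$ lies in $W_s$. This means that $d\omega\in\bigwedge^2W_s$. The Lie algebra $W_s^*$ is a quotient of $V^*$, hence solvable.

For large $s$, the space $W_s$ contains the finitely many forms needed to express the $\nu_{ij}$. It is then a frame in $U/\kk$. A basis of $W_s$ and the coefficients in (F3) involve finitely many elements of $U$. These lie in a finite extension $M$ of $\kk(\xx_0,\dots,\xx_r)$, for some $r$. In characteristic $0$, forms of $M/\kk$ inject into forms of $U/\kk$. So $W_s$ is a frame in $M/\kk$, and $v$ is framed. \qed

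\section{Proofs of Section~\ref{sec:alg}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:lie}]
Let $j$ be the largest index with $\fh+\fg_j\neq\fg$. Then $\mathfrak m=\fh+\fg_j$ is a subalgebra, and $\fg=\mathfrak m\oplus\kk e$ for some $e\in\fg_{j+1}$. Let $\omega$ vanish on $\mathfrak m$ and satisfy $\omega(e)=1$. We have $[\xi,e]\equiv\alpha_j(\xi)e$ modulo $\fg_j$, and in particular $\alpha_j(e)=0$. Decomposing $\xi$ and $\xi'$ along $\mathfrak m\oplus\kk e$ gives
\[
\omega([\xi,\xi'])=\alpha_j(\xi)\,\omega(\xi')-\alpha_j(\xi')\,\omega(\xi).
\]
So $d\omega=\lambda\wedge\omega$ with $\lambda=-\alpha_j$. Since $\lambda(e)=0$ and $\omega(e)=1$, we have $\omega\notin\kk\lambda$.
\end{proof}

For Lemma~\ref{lem:aff} we use \cite[Theorem A]{CP}. It says that a singular transversely affine foliation of codimension one on a complex projective manifold either is defined by a closed rational form on a generically finite cover, or is a rational pullback of a transversely affine Riccati foliation on a surface. A Riccati equation of this kind has an algebraic solution, so it becomes linear after a finite base change. This gives the following statement, which passes from $\CC$ to $\kk$ by the Nullstellensatz.

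\begin{theorem}[Cousin and Pereira]\label{th:cp}
Let $\omega\neq0$ and $\lambda$ be rational forms on an irreducible variety $Y$, with $d\lambda=0$ and $d\omega=\lambda\wedge\omega$. There is a finite extension $K'$ of $\kk(Y)$ over which one of the following holds.
\begin{itemize}
\item[(i)] $\omega=g\alpha$, with $g\in K'$ and $\alpha$ closed.
\item[(ii)] $\omega=g\,(db-b\lambda_0+\omega_0)$, with $g,b\in K'$ and $\lambda_0,\omega_0\in\Omega_{L/\kk}$, for a subfield $L\subseteq K'$ of transcendence degree one over $\kk$.
\end{itemize}
\end{theorem}

We also use a simple \emph{descent} remark. Let $K_1\subseteq K_2$ be finitely generated extensions of $\kk$, and let $\lambda,\theta$ be forms of $K_1$. If $c\in K_2$ satisfies $dc=c\lambda+\theta$, then $dc\in K_2\otimes\Omega_{K_1/\kk}$, so $c$ is algebraic over $K_1$. The average of its conjugates is then a solution in $K_1$. In the same way, using the norm, a form of $K_1$ that is torsion over $K_2$ is torsion over $K_1$.

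\begin{proof}[Proof of Lemma~\ref{lem:aff}]
We may assume $\omega\neq0$, so that $Z\neq Y$. The form $\lambda$ is not torsion on $Y$. Indeed, if $m\lambda=dg/g$, then $g$ has no zeros or poles because $\lambda$ is regular, and the identity restricts to $Z$. Let $K'$ be as in Theorem~\ref{th:cp}. By descent, $\lambda$ is not torsion over $K'$, and it is enough to find $c$ in $K'$.

We first reduce to the case where
\begin{equation}\label{eq:nf}
\lambda=\lambda_0+dg/g,\qquad\omega=g\,(db-b\lambda_0+\omega_0),
\end{equation}
with $g,b,\lambda_0,\omega_0$ and $L$ as in (ii). In case (i), $(\lambda-dg/g)\wedge\alpha=0$, so $\lambda-dg/g=u\alpha$ for some $u\in K'$. Here $u\neq0$ since $\lambda$ is not torsion, and $du\wedge\alpha=0$ since $\lambda$ is closed. If $u\in\kk$, then $c=-g/u$ satisfies $dc-c\lambda=\omega$, and we are done. Otherwise $\alpha=\phi\,du$, and $\phi$ is algebraic over $\kk(u)$ because $\alpha$ is closed. Then \eqref{eq:nf} holds with $L=\kk(u,\phi)$, $\lambda_0=u\alpha$, $\omega_0=\alpha$ and $b=0$. In case (ii), $d\omega=(\lambda_0+dg/g)\wedge\omega$. So $\lambda-\lambda_0-dg/g$ is a closed multiple of $\omega$. If it is zero we have \eqref{eq:nf}, and otherwise we are in case (i).

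Next we restrict \eqref{eq:nf} to $Z$. Its terms may be undefined there, so we use a valuation. Let $w$ be an extension to $K'$ of the order of vanishing along $Z$, normalized to have value group $\mathbb Z$. It is the order along a prime divisor on some smooth model of $K'$. Its residue field $R$ is a finitely generated extension of $\kk(Z)$. The forms $\lambda$ and $\omega$ are regular at $w$, and they reduce to $\lambda|_Z$ and $0$ in $\Omega_{R/\kk}$.

We claim that $w$ is trivial on $L$. Suppose not, and let $s\in L$ be a uniformizer for the induced place, with $w(s)=e>0$. Write $\lambda_0=\phi\,ds/s$ with $\phi\in L$. The form $\lambda_0=\lambda-dg/g$ has at most a simple pole at $w$, and $ds/s$ has a simple pole with residue $e$. Hence $w(\phi)\geq0$. So $\lambda_0=r\,ds/s+\phi_1\,ds$, with $r\in\kk$ and $w(\phi_1)\geq0$. The residue of $\lambda$ is zero, so $re+w(g)=0$. Therefore
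\[
e\lambda=\frac{d\sigma}{\sigma}+e\phi_1\,ds,\qquad\text{where }\sigma=g^e s^{-w(g)}\text{ and }w(\sigma)=0 .
\]
The form $ds$ reduces to zero. So $\lambda|_Z$ is torsion over $R$, and by descent it is torsion on $Z$. This contradiction proves the claim.

Thus $L$ embeds in $R$, and $\lambda_0,\omega_0$ are regular at $w$. By \eqref{eq:nf}, $dg/g$ is regular, so $w(g)=0$. Then $db-b\lambda_0$ is regular. This forces $w(b)\geq0$, since a pole of $b$ of order $j$ gives $db$ a pole of order $j+1$. Reducing the second equation of \eqref{eq:nf}, we find that the residue $\bar b\in R$ satisfies $d\bar b-\bar b\lambda_0+\omega_0=0$. By descent, some $b_0\in L$ satisfies the same equation. Put $c=g\,(b-b_0)$. Then
\[
dc-c\lambda=g\,\big(d(b-b_0)-(b-b_0)\lambda_0\big)=g\,(db-b\lambda_0+\omega_0)=\omega .\qedhere
\]
\end{proof}

\end{document}
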